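# The Hellinger Modulus Is Attainable, up to Logarithms, for First-Order Definable Functionals of Unimodal and Besov Densities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Donoho and Liu showed that a functional $T$ of a density cannot be estimated faster than $b(n^{-1/2})$, where $b$ is its modulus of continuity in Hellinger distance. They left open why this bound is so often the true rate for nonlinear functionals. We give a sufficient condition that can be read from the way $T$ is written down.

Call $T$ *elementary* if it is defined from the density (and, on the line, the distribution function) by algebra and finitely many real quantifiers. Suprema, infima, limits and derivatives are allowed. Further integration is not. Modes, quantiles, hazard rates, and distances to level sets and ridges are examples.

We prove that one minimum distance estimate attains $b(n^{-1/2})$, within a power of $\log n$, for every elementary functional. Here the modulus is taken over a shrinking neighborhood of the true distribution. The result holds in the unimodal and decreasing classes, at distributions with a Hölder continuous distribution function and polynomial tails. It holds in periodic wavelet Besov balls with $s>d/p$, in any dimension $d$, at densities bounded away from zero. A global version holds for the class of all densities on the line, if $T$ is Hölder continuous in Hellinger distance. The proof rests on the switching lemma of circuit complexity.

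**Subject classifications:** Primary 62G20; secondary 62G05, 03C64, 68Q06.

**Key Words and Phrases:** Nonlinear functionals, Modulus of continuity, Minimum distance estimation, Two-point bounds, O-minimality, Switching lemma.

# 1. Introduction

### 1.1. Background

Let $X_1,\dots,X_n$ be independent with distribution $F$ and density $f$, and let $T(F)$ be the quantity to be estimated. Write $H(F,G)=\|\sqrt f-\sqrt g\|_2$. For a set $\mathbf A$ of distributions put

$$b(\varepsilon;\mathbf A)=\sup\{|T(F)-T(G)|:\ F,G\in\mathbf A,\ H(F,G)\le\varepsilon\}.$$

Donoho and Liu (1987) proved that $b(n^{-1/2})$ bounds the rate of convergence, and that it subsumes the earlier two-point and one-parameter bounds.

Their section 7 asks when the bound is attained. Minimum distance estimation attains the modulus in Kolmogorov distance, but that is too large. It gives $n^{-1/6}$ for the mode, against the true $n^{-1/5}$, and $n^{-1/4}$ for a decreasing density at a point, against $n^{-1/3}$. They called this the "attainability gap". They suspected that for $\int f^2$ the Hellinger bound really fails, and they found its frequent success with nonlinear functionals surprising.

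The suspicion was right (Bickel and Ritov, 1988; Ritov and Bickel, 1990). The successes have been explained mainly by convexity. Donoho and Liu (1991) proved attainability for linear functionals with Hölderian modulus over convex classes, and treated three nonlinear examples individually. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) sharpened the linear theory. Juditsky and Nemirovski (2020) extended it to functionals whose upper and lower level sets are finite unions of convex sets. Local moduli are attained in several particular problems, such as convex regression at a point (Cai and Low, 2015) and, at least up to logarithms, certain location problems (Compton and Valiant, 2025; see also Wang and Gao, 2026).

These results do not cover a general functional built from nested extrema and implicit equations in $f$ and its derivatives. The level sets of such a functional need have no convex structure.

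### 1.2. The main result

Consider the definitions of the mode and of $\int f^2$. The first is a sentence of the form "there is a point such that, for all other points, ...", with inequalities between finitely many values of the density inside. The second adds up contributions from the whole sample space. We call functionals of the first kind *elementary*. Section 2.2 gives the definition.

Our estimate is $T(\hat F_n)$, where $\hat F_n$ is a member of the class $\mathbf F$ nearly closest to the empirical distribution in the metric

$$D(F,G)=\sup_Q\big|\sqrt{F(Q)}-\sqrt{G(Q)}\big|. \tag{1.1}$$

The supremum is over boxes, that is, products of intervals. The fit $\hat F_n$ does not depend on $T$.

Suppose that one of the following holds.

- $\mathbf F$ is the class of unimodal densities, or of decreasing densities, and the true $F$ is Hölder continuous with polynomial tails.
- $\mathbf F$ is a periodic Besov ball with $s>d/p$, defined by spline wavelet coefficients, and the true density is bounded away from zero.

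Theorem 6.1 says that for every elementary $T$ there is a $K$ such that, for large $n$ and with probability at least $1-1/n$,

$$|T(\hat F_n)-T(F)|\le(\log n)^K\,b(n^{-1/2};\mathbf N). \tag{1.2}$$

Here $\mathbf N$ is an explicit neighborhood of $F$ in $\mathbf F$, shrinking to $F$ as $n\to\infty$. No estimate has accuracy better than $b(n^{-1/2};\mathbf N)/2$ throughout $\mathbf N$, even one designed for this $T$ and this $\mathbf N$. We assume no convexity or differentiability of $T$, no curvature or margin condition at $F$, and no particular form for the modulus.

The same method gives two further results. An elementary functional which is Hölder continuous in $H$ on *all* densities on the line can be estimated at the corresponding rate, up to logarithms, uniformly over all densities (Corollary 6.2). Over Hölder balls of densities bounded below, the rate for an elementary functional of $f$ alone is its deterministic sup-norm modulus at $n^{-s/(2s+d)}$, up to logarithms and a slight enlargement of the class (Theorem 5.2).

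### 1.3. Why the form of the definition matters

Since $D(\hat F_n,F)$ is of order $\sqrt{\log n/n}$, the task is to show that $T$ has nearly the same modulus in $D$ as in $H$. The two metrics are far from equivalent. Adding $h\sin(2\pi x/h)$ to the uniform density, with $1/h$ an integer, moves it about $h$ in $H$ and only about $h^{3/2}$ in $D$.

Such a perturbation consists of many pieces, each of Hellinger size $h^{3/2}$. Switching the pieces on and off produces a cube of distributions. An integral can change a little along each edge of this cube and a great deal from corner to corner. We show that an elementary functional cannot. On the cube its level sets are computed by Boolean circuits of bounded depth, and such circuits cannot count. As a result, some single edge carries the whole change in $T$, up to a power of the logarithm. That edge is a two-point lower bound.

The rest of the work is geometric. Any two $D$-close members of the class must be joined by a few such cubes without leaving the class.

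### 1.4. Sources of the tools

The metric $D$ and its minimum distance estimate are studied by Compton and Li (2026), for estimating a whole density in Hellinger loss. Related interval statistics appear in Dümbgen and Walther (2008), who locate a mode at rate $(\log n/n)^{1/5}$, and in Compton and Valiant (2025). The use of coefficientwise shrinkage to remain inside a Besov ball follows Donoho, Johnstone, Kerkyacharian and Picard (1995). Lemma 4.3 is a Hellinger version of known contraction properties of isotonic regression; see Yang and Barber (2017).

The limitations of bounded-depth circuits are due to Ajtai (1983), Furst, Saxe and Sipser (1984) and Håstad (1986). Lemma 3.1 adapts the "natural-active collapse" of Benedikt and Libkin (2000), who also used circuit bounds to show that volumes cannot be defined, even approximately, in first-order query languages (Benedikt and Libkin, 2002). Comparing nearby product measures by a random restriction is standard in the coin problem (Cohen, Ganor and Raz, 2014). To our knowledge these ideas have not been connected before with attainability of minimax bounds.

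# 2. Preliminaries

Short arguments are given as we go. The longer ones are collected in section 8.

### 2.1. The bound and the estimate

Let $R_n(\mathbf A)$ be the infimum of those $t$ for which some estimate $T_n$ satisfies $P_F\{|T_n-T(F)|>t\}\le1/20$ for all $F\in\mathbf A$. The Donoho–Liu bound reads

$$R_n(\mathbf A)\ge \tfrac12\,b(n^{-1/2};\mathbf A). \tag{2.1}$$

Indeed, if $H(F,G)\le n^{-1/2}$, the $n$-fold products have affinity $\rho\ge(1-1/2n)^n\ge1/2$. The two error probabilities of any test then add up to at least $\rho^2/2>1/10$.

The triangle inequality in $L_2(Q)$ gives $D\le H$. Balls in the metric $D$ are convex, since they confine each $G(Q)$ to an interval.

Let $F_n$ be the empirical distribution. The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), applied to boxes in $\mathbf R^d$, give $D(F_n,F)\le C_d\sqrt{\log n/n}$ with probability at least $1-1/n$, for every $F$ and $n\ge2$.

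Fix a Hellinger-dense sequence in $\mathbf F$. Let $\hat F_n$ be its first term whose $D$-distance to $F_n$ is within $n^{-1/2}$ of the infimum over $\mathbf F$. This takes countably many values, so $T(\hat F_n)$ is measurable. For $F\in\mathbf F$ the triangle inequality gives

$$P_F\{D(\hat F_n,F)\le C_d'\sqrt{\log n/n}\}\ge1-1/n. \tag{2.2}$$

**Lemma 2.1. (Subdivision)** *If $\mathbf A$ contains all mixtures of $F$ and $G$, then for every $\eta>0$*

$$|T(F)-T(G)|\le\big(1+2H(F,G)/\eta\big)\,b(\eta;\mathbf A).$$

**Proof.** Put $f_t=f\cos^2t+g\sin^2t$ for $0\le t\le\pi/2$. By Cauchy–Schwarz, $(\sqrt f+\sqrt g)\sin t\cos t\le\sqrt{f_t}$. Hence $|\partial_t\sqrt{f_t}|\le|\sqrt g-\sqrt f|$, and the path has Hellinger length at most $\frac\pi2H(F,G)$. Cut it into pieces of length at most $\eta$. ∎

### 2.2. Elementary functionals

Fix an o-minimal structure on the real field, and call its sets *tame*. This means a family of subsets of the spaces $\mathbf R^m$ with three properties:

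- it contains the semialgebraic sets;
- it is closed under finite Boolean operations, products and projections;
- its subsets of $\mathbf R$ are finite unions of points and intervals.

A function is tame if its graph is. The semialgebraic sets form one such structure, and the reader may think of that case throughout. One may also adjoin $\exp$ and $\log$ (Wilkie, 1996).

We need the uniform finiteness theorem (van den Dries, 1998, Chapter 3): *if $S\subset\mathbf R^{m+1}$ is tame, the number of boundary points of the section $\{y:(x,y)\in S\}$ is bounded uniformly in $x$.*

A *formula with $q\ge1$ quantifiers* is a statement

$$\varphi=Q_1x_1\cdots Q_qx_q\ \chi .$$

Each $Q_i$ is "for all" or "there exists", and the variables are real. The statement $\chi$ is a finite Boolean combination of statements of three kinds:

1. a given list of variables lies in a given tame set;
2. $y=f(x)$;
3. $y=F(x)$, allowed in dimension one only.

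On the line, $f$ means the right derivative of $F$, and statement 2 is false where there is no finite right derivative. In section 5, $f$ is the continuous version on $[0,1)^d$ and is zero elsewhere.

**Definition.** A real functional $T$ on $\mathbf F$ is *elementary* if there is a formula $\varphi(u)$ such that, for all $F\in\mathbf F$ and all real $u$,

$$T(F)>u\iff\varphi(u)\text{ is true of }F.$$

The formula may contain further real parameters. *No constant in our upper bounds depends on their values.*

For example, the rightmost mode of a unimodal $F$ exceeds $u$ exactly when there is an $m>u$ such that $2F(\frac{x+y}2)\le F(x)+F(y)$ for all $x,y\le m$. Tame functions of elementary functionals are elementary. So are suprema, infima, limits and derivatives with respect to real parameters.

The following are therefore elementary on any class where they are defined and finite:

- quantiles, and the hazard rate at a quantile;
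- the length of the shortest interval of mass $1/2$;
- the height of the second highest local maximum;
- the distance from a given point to a level set, a ridge, or the set of inflection points;
- the largest curvature of a contour of $f$.

The list can be continued by nesting these operations.

# 3. The cube inequality

Fix a formula $\varphi$. A *cube of size $M\ge2$ and degree $k$* is a family of distributions $\{F_\omega:\omega\in\{0,1\}^N\}$ on $\mathbf R^d$, with $N\le M$, that has the following property. There is a partition of $\mathbf R^d$ into at most $M$ boxes such that, on each box,

- $f_\omega$ is a polynomial of degree at most $k$, and so is $F_\omega$ if $\varphi$ mentions $F$;
- these polynomials depend on at most $\log_2M$ coordinates of $\omega$.

An *edge* is a pair $\omega,\omega'$ differing in one coordinate. Its *length* is $H(F_\omega,F_{\omega'})$. The corners $(0,\dots,0)$ and $(1,\dots,1)$ are written $\mathbf 0$ and $\mathbf 1$.

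**Lemma 3.1. (Circuit)** *There is a $c=c(\varphi,d,k)$ with the following property. For every cube of size $M$ and degree $k$, and all values of the free variables, the truth value of $\varphi$ at $F_\omega$ is computed by a tree with $q$ layers of AND and OR gates. Each gate has at most $M^c$ inputs. Each leaf is a function of at most $c\log_2M$ coordinates of $\omega$.*

**Theorem 3.2. (Cube Inequality)** *Let $T$ be defined, on the members of a cube of size $M$ and degree $k$, by a formula $\varphi$ with $q$ quantifiers. Then, with $C=C(\varphi,d,k)$,*

$$|T(F_{\mathbf 1})-T(F_{\mathbf 0})|\le C(\log M)^{q+2}\max_{\text{edges}}|T(F_\omega)-T(F_{\omega'})|. \tag{3.1}$$

For a general functional the best factor in (3.1) is $N$. In our applications $N$ is a power of $n$.

# 4. Densities on the line

Here a *histogram* is a distribution whose density is constant on the cells $[x_i,x_{i+1})$ of a finite partition of a bounded interval, and zero outside. From now on $\lambda=\log(1/\varepsilon)$.

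### 4.1. Densities with no constraint

**Lemma 4.1. (Joining Histograms)** *Let $U,V$ be histograms on the same $2^J$ cells, $J\ge1$. Suppose $|\sqrt{U(I)}-\sqrt{V(I)}|\le\varepsilon$ for every interval $I$ that is a union of cells. Then there is a cube of histograms $U_\omega$ on these cells, of size $2^{J+1}$ and degree 1, with $U_{\mathbf 0}=U$ and $U_{\mathbf 1}=V$. Its edges have length at most $3J\varepsilon$, and $D(U_\omega,U)\le4J^{3/2}\varepsilon$ for every $\omega$.*

Let $\mathbf P$ be the class of all distributions on $\mathbf R$ with a density.

**Theorem 4.2. (Modulus, No Constraint)** *Let $T$ be elementary on $\mathbf P$, with $q$ quantifiers. Suppose that for some $B,r>0$ we have $b(\varepsilon;\mathbf P)\le B\varepsilon^r$ for all $\varepsilon$. If $F,G\in\mathbf P$ and $D(F,G)\le\varepsilon\le1/2$, then*

$$|T(F)-T(G)|\le C(\varphi,r)\,B\,\lambda^{q+2+r}\varepsilon^r .$$

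Since $D^2$ is at most twice the Kolmogorov distance, such a functional is automatically uniformly continuous in Kolmogorov distance. Compare $\int_0^1\sqrt f$, which is Lipschitz in $H$ and is not Kolmogorov continuous.

### 4.2. Unimodal and decreasing densities

Let $\mathbf U_m$ be the convex class of densities that are nondecreasing to the left of $m$ and nonincreasing to the right. The unimodal class $\mathbf U=\bigcup_m\mathbf U_m$ is not convex. Let $\mathbf D\subset\mathbf U_0$ be the class of nonincreasing densities on $[0,\infty)$.

Fix $A,\gamma>0$. In these classes, call $F$ *admissible* if for all intervals $I$ and all $R>0$

$$F(I)\le A|I|^\gamma,\qquad F\{|x|>R\}\le AR^{-\gamma}. \tag{4.1}$$

A bounded density with a finite moment of some positive order is admissible for suitable $A,\gamma$. For $\mathbf F=\mathbf U$ or $\mathbf D$ put

$$\mathbf N_\delta(F)=\{G\in\mathbf F: D(F,G)\le\delta\}.$$

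The histograms in Lemma 4.1 need not be unimodal, so we project them. Let $U$ be a histogram and $m$ a grid point. Define $\Pi_mU$ by replacing the distribution function, within the base interval, by its greatest convex minorant to the left of $m$ and its least concave majorant to the right. Then $\Pi_mU$ is a histogram on the same cells and lies in $\mathbf U_m$. It equals $U$ if $U\in\mathbf U_m$.

**Lemma 4.3. (Projection)** *For histograms on the same cells,*

$$H(\Pi_mU,\Pi_mV)\le H(U,V),\qquad D(\Pi_mU,\Pi_mV)\le\sqrt2\,D(U,V).$$

A concave majorant is a supremum of chords, so $T\circ\Pi_m$ is elementary whenever $T$ is. This allows the cube inequality to be used inside the constrained class.

**Theorem 4.4. (Modulus, Shape Constraint)** *Let $\mathbf F$ be $\mathbf U$ or $\mathbf D$, and let $T$ be elementary on $\mathbf F$. There are $K=K(\varphi)$ and $\varepsilon_0=\varepsilon_0(\varphi,A,\gamma)>0$ such that the following holds. If $F,G\in\mathbf F$, $F$ is admissible, $D(F,G)\le\varepsilon$ and $0<\eta\le\varepsilon\le\varepsilon_0$, then*

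$$|T(F)-T(G)|\le\lambda^K\,\frac\varepsilon\eta\ b\big(\eta;\mathbf N_{\lambda^2\varepsilon}(F)\big).$$

*Moreover, the Hellinger diameter of $\mathbf N_\delta(F)$ tends to zero with $\delta$.*

# 5. Smooth densities

### 5.1. Besov balls

We work on $[0,1)^d$ with the periodized tensor-product spline wavelets of Cohen, Daubechies and Feauveau (1992). The splines are taken continuous and the dual functions $C^1$. A density is written $f=1+\sum_\nu\theta_\nu\psi_\nu$, with $\theta_\nu=\int f\tilde\psi_\nu$. The level of $\nu$ is denoted by $j\ge0$. We use three standard facts.

**(W1)** There are at most $C2^{jd}$ wavelets of level $j$. Each is a polynomial of fixed degree on the dyadic boxes of side $2^{-j-1}$, with $\int\psi_\nu=0$, $\|\psi_\nu\|_2\le C$ and $\|\psi_\nu\|_\infty\le C2^{jd/2}$. Each is supported, modulo 1, in a box of side $C2^{-j}$. A dyadic box of side $2^{-j}$ meets at most $C$ of these supporting boxes.

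**(W2)** $\tilde\psi_\nu$ is the periodization of $2^{jd/2}\tilde\psi(2^jx-l)$, where $\tilde\psi$ is one of finitely many products of compactly supported $C^1$ functions of one variable.

**(W3)** The constants and the wavelets of level less than $J$ span the same space as $2^{Jd}$ periodic B-splines $\phi_l\ge0$. These satisfy $\sum\phi_l=1$ and $\int\phi_l=2^{-Jd}$, and at most $C$ of them are nonzero on a dyadic box of side $2^{-J}$. The truncation $v_J$ of a function $v$ to these levels has B-spline coefficients bounded by $C\|v\|_\infty$.

A class $\mathbf B$ of densities is *solid* if, for some $L,\sigma>0$:

**(B1)** all its members satisfy $|\theta_\nu|\le L2^{-j(\sigma+d/2)}$;

**(B2)** if $f\in\mathbf B$ and $g$ is a density with $|\theta_\nu(g)|\le|\theta_\nu(f)|$ for all $\nu$, then $g\in\mathbf B$.

The main example is the set of densities in a Besov ball,

$$\big\|\big(2^{j(s+d/2-d/p)}\|\theta_{j\cdot}\|_{\ell_p}\big)_{j\ge0}\big\|_{\ell_{p'}}\le L,\qquad 0<p,p'\le\infty,$$

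with $\sigma=s-d/p>0$. The nonconvex cases $p<1$ are included.

Fix $a>0$. In a solid class, call $F$ *admissible* if $f\ge a$ on $[0,1)^d$. Put

$$D_\psi(F,G)=\sup_\nu|\theta_\nu(f)-\theta_\nu(g)|,\qquad \mathbf N_\delta(F)=\{G\in\mathbf B:D_\psi(F,G)\le\delta\}.$$

Constants in this section may depend on the basis, on $L,\sigma,a$, and on $\varphi$.

Two comparisons will be needed. The first is

$$D_\psi(F,G)\le C\,D(F,G)\qquad(F,G\in\mathbf B). \tag{5.1}$$

To see this, write each factor in (W2) as the integral of its derivative. This represents $\tilde\psi_\nu$ as an integral of indicators of boxes of volume at most $C2^{-jd}$, against a signed measure of total variation at most $C2^{jd/2}$. Members of $\mathbf B$ are uniformly bounded, so $|F(Q)-G(Q)|\le C\,D(F,G)\sqrt{|Q|}$. This gives (5.1).

Second, take any two expansions that satisfy (B1), nonnegative or not, whose coefficients differ by at most $\varepsilon\le1$. Then

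$$\|f-g\|_\infty\le C\sum_j\min(\varepsilon2^{jd/2},2^{-j\sigma})\le C\varepsilon^{2\sigma/(2\sigma+d)}. \tag{5.2}$$

In particular $\mathbf N_\delta(F)$ shrinks to $F$ in sup norm, and hence in $H$.

**Theorem 5.1. (Modulus, Smoothness Constraint)** *Let $T$ be elementary, with $q$ quantifiers, on a solid class $\mathbf B$. There are $C$ and $\varepsilon_0>0$ such that the following holds. If $F,G\in\mathbf B$, $F$ is admissible, $D_\psi(F,G)\le\varepsilon$ and $0<\eta\le\varepsilon\le\varepsilon_0$, then*

$$|T(F)-T(G)|\le C\lambda^{q+2}\,\frac\varepsilon\eta\ b\big(\eta;\mathbf N_\varepsilon(F)\big).$$

### 5.2. Computing the rate over Hölder balls

Let $\mathbf H(L)$ be the class of all densities satisfying (B1) with $\sigma=s$. Let $\mathbf H_a(L)$ be its members with $f\ge a$. Define $b_\infty(\delta;\mathbf A)$ like $b(\delta;\mathbf A)$, with $\|f-g\|_\infty$ in place of $H(F,G)$. Put $\tau_n=n^{-s/(2s+d)}$.

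**Theorem 5.2. (Sup-Norm Modulus)** *Let $L'>L$. Let $T$ be elementary on $\mathbf H(L')$, by a formula with $q$ quantifiers that does not mention the distribution function. Then for large $n$, with $C$ depending also on $L'$,*

$$\frac{R_n(\mathbf H_a(L))}{C\sqrt{\log n}}\ \le\ b_\infty\big(\tau_n;\mathbf H_a(L)\big)\ \le\ C(\log n)^{q+2}\,R_n(\mathbf H_{a/2}(L')).$$

The left inequality is the usual plug-in bound, and it holds for any functional. The right one turns every perturbation of sup norm $\tau_n$ within the class into a minimax lower bound. This is so even if the perturbation is spread over the whole space and is easy to detect. Thus estimation is about as hard as recovery from deterministically perturbed data, a connection developed for linear functionals by Donoho (1994).

**Corollary 5.3.** *If such a $T$ is not constant on $\mathbf H_a(L)$, then $R_n(\mathbf H(L'))\ge c\,n^{-s/(2s+d)}(\log n)^{-q-2}$ for some $c>0$ and all large $n$.*

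Indeed, cutting a segment on which $T$ is not constant into equal steps shows that $b_\infty(\tau_n;\mathbf H_a(L))\ge c\tau_n$. So none of these functionals is polynomially easier to estimate than the density at a point.

# 6. Attainability

**Theorem 6.1. (Attainability)** *Let $\mathbf F$ be $\mathbf U$, $\mathbf D$, or a solid class, and let $T$ be elementary on $\mathbf F$. Put $\delta_n=n^{-1/2}(\log n)^3$. There are $K$ and $n_0$ such that, for all $n\ge n_0$ and all admissible $F\in\mathbf F$,*

$$P_F\Big\{|T(\hat F_n)-T(F)|\le(\log n)^K\,b\big(n^{-1/2};\mathbf N_{\delta_n}(F)\big)\Big\}\ge1-\frac1n .$$

*The exponent $K$ depends only on the formula. For a solid class one may take $K=q+3$. The threshold $n_0$ depends also on the constants in the definitions of the class and of admissibility.*

**Proof.** Work on the event (2.2). Apply Theorem 4.4, or (5.1) and Theorem 5.1, with $G=\hat F_n$, $\eta=n^{-1/2}$ and $\varepsilon=C\sqrt{\log n/n}$. For large $n$ we have $\varepsilon\le\lambda^2\varepsilon\le\delta_n$, and the constants are absorbed in the power of $\log n$. ∎

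By (2.1), the error is at most $2(\log n)^KR_n(\mathbf N_{\delta_n}(F))$ on the same event. The neighborhoods $\mathbf N_{\delta_n}(F)$ eventually lie inside each of the fixed Hellinger neighborhoods used by Donoho and Liu.

**Corollary 6.2. (Global Rates)**

*(a) Let $\mathbf B$ be a solid class whose members are uniformly bounded away from zero, for instance a Besov ball with $s>d/p$ and small enough radius. For every elementary $T$ with $q$ quantifiers and all large $n$,*

$$\tfrac12\,b(n^{-1/2};\mathbf B)\le R_n(\mathbf B)\le(\log n)^{q+3}\,b(n^{-1/2};\mathbf B).$$

*(b) If $T$ is elementary on $\mathbf P$ and $b(\varepsilon;\mathbf P)\le B\varepsilon^r$ for all $\varepsilon$, then $R_n(\mathbf P)\le n^{-r/2}(\log n)^K$ for some $K$ and all large $n$.*

Part (a) follows from (2.1) and Theorem 6.1. Part (b) follows from (2.2) and Theorem 4.2.

# 7. Discussion

### 7.1. What cannot be improved

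*Integration cannot be admitted.* Take $d=1$, a Hölder ball with $s<1/4$, and $T=\int f^2$. The modulus is $O(\varepsilon)$, but the best rate is $n^{-4s/(4s+1)}$ (Bickel and Ritov, 1988). One integral sign can thus cost a power of $n$.

*Some logarithm is needed.* Take $T=\sup f$ on $\mathbf H(L)$. By (5.1) and (5.2), $b(n^{-1/2})\le C\tau_n$. For a lower bound use the classical many-bump construction (compare Hasminskii, 1978).

Choose $N\asymp2^{jd}$ translates of one level-$j$ wavelet, with disjoint supports. Consider the densities $1+\theta\psi_\nu$, where $\theta=L2^{-j(s+d/2)}$. If $n\theta^2\|\psi_\nu\|_2^2\le\frac12\log N$, the average of their $n$-fold products has $\chi^2$-divergence at most $N^{-1/2}$ from the uniform product. Meanwhile $T$ has moved by at least $c2^{-js}$. Hence $R_n\ge c(\log n/n)^{s/(2s+d)}$.

### 7.2. Sets, confidence intervals and robustness

Let $S(F)$ be a nonempty set defined by a formula, such as a level set or a ridge. Then $T_z(F)=\mathrm{dist}(z,S(F))$ is elementary with parameter $z$, and $\sup_z|T_z(F)-T_z(G)|$ is the Hausdorff distance between $S(F)$ and $S(G)$. Neither our constants nor the event (2.2) depend on $z$. So Theorem 6.1 holds for sets, with error and modulus both measured in Hausdorff distance.

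Theorems 4.4 and 5.1 apply to every $G$ near $F$, and not only to $\hat F_n$. Hence the range of $T$ over

$$\{G\in\mathbf F:\ D(G,F_n)\le C_d\sqrt{\log n/n}\}$$

is a confidence set, valid throughout $\mathbf F$, whose diameter at admissible $F$ obeys a bound of the form (1.2).

For the same reason, the data may come from a distribution at small Hellinger distance $\kappa$ from an admissible $F$. The two theorems then apply with $\varepsilon=C(\kappa+\sqrt{\log n/n})$.

### 7.3. What remains open

We do not know the best exponent $K$, or whether it must grow with the formula. We have not treated smooth densities that vanish, or other shape constraints such as log-concavity. Our results also do not contain the linear theory, which covers arbitrary convex classes and loses no logarithm.

# 8. Proofs

**Proof of Lemma 3.1**

Encode a box, together with the one or two polynomials it carries, by a real vector $\xi$ whose length depends only on $d$ and $k$. The statement "$x$ lies in the box of $\xi$, and $y$ is the value there of the first (or second) polynomial" is then semialgebraic in $(x,y,\xi)$. Let $\Xi$ be the set of codes occurring in the cube. Then $|\Xi|\le M^2$.

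Consider a statement $\chi(x)$ with a vector $x$ of free variables. Call it *controlled* if there are an integer $e$ and finitely many tame sets $S_i$, not depending on the cube, with the following property. Whenever

$$(x,\bar\xi)\in S_i\iff(x',\bar\xi)\in S_i\qquad\text{for all } i\text{ and all }\bar\xi\in\Xi^e,$$

the statements $\chi(x)$ and $\chi(x')$ define the same Boolean function of $\omega$.

The three basic kinds of statement are controlled. For instance, $y=f_\omega(x)$ holds exactly when the semialgebraic statement above holds for one of the codes used by $F_\omega$. Boolean combinations of controlled statements are controlled, by merging the lists of sets.

Suppose now that $\chi(x,y)$ is controlled by sets $S_i$, where $y$ is a single variable. By uniform finiteness there are finitely many tame functions $\beta_1(x,\bar\xi),\dots,\beta_r(x,\bar\xi)$, $r\ge1$, whose values include all boundary points of the sets $\{y:(x,y,\bar\xi)\in S_i\}$. To obtain them, list these points in increasing order and pad the list with zeros.

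For fixed $x$, the numbers $\beta_l(x,\bar\xi)$, $\bar\xi\in\Xi^e$, cut the line into points and open intervals. On each piece, $\chi(x,y)$ is one and the same function of $\omega$. Each piece contains a *test point* $\tau(x,\bar\xi,\bar\xi')$ of one of the forms

$$\tfrac12\big(\beta_l(x,\bar\xi)+\beta_{l'}(x,\bar\xi')\big),\qquad\beta_l(x,\bar\xi)\pm1 .$$

There are at most $M^c$ test points. Therefore $\exists y\,\chi(x,y)$ is the OR, and $\forall y\,\chi(x,y)$ the AND, of the statements $\chi(x,\tau(x,\bar\xi,\bar\xi'))$.

This representation also shows that both quantified statements are controlled, by the finitely many tame sets

$$\{(x,\bar\xi,\bar\xi',\bar\xi''):\ (x,\tau(x,\bar\xi,\bar\xi'),\bar\xi'')\in S_i\}.$$

By induction, all subformulas of $\varphi$ are controlled.

Starting from the outside, replace each quantifier by a gate over its test points. At a leaf all real variables are fixed. The leaf then involves $f_\omega$ and $F_\omega$ at a bounded number of fixed points, so it depends on at most $c\log_2M$ coordinates. ∎

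**Proof of Theorem 3.2**

A *$\rho$-random restriction* treats the coordinates independently. It leaves each free with probability $\rho$, and otherwise fixes it at 0 or 1 with equal probabilities. The result is a random face of the cube. We use the following form of Håstad's theorem (O'Donnell, 2014, section 4.4).

**Switching Lemma.** *Let a Boolean function be an OR of ANDs, or an AND of ORs, each inner gate involving at most $w$ coordinates or their negations. After a $\delta$-random restriction with $\delta\le1/5$, the probability that it needs a decision tree of depth $l$ or more is at most $(5\delta w)^l$.*

Put $t(\omega)=T(F_\omega)$. We may assume that the maximum over edges in (3.1) is positive. We measure $t$ in units of this maximum.

*Step 1: on most random faces all level sets are simple.* Consider the thresholds $u\in t(\mathbf 0)+\{-N-1,\dots,N\}$. By Lemma 3.1, the functions $1\{t>u\}$ are computed by trees having at most $M^{c_1}$ gates in total. Put

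$$w=\lceil c_2\log_2M\rceil,\qquad\rho=(10w)^{-q},$$

where $c_2\ge c$ will be chosen below. Every leaf has a decision tree of depth at most $w$.

Apply $q$ successive $(10w)^{-1}$-random restrictions. Together they form a $\rho$-random restriction. If all inputs of a gate have decision trees of depth at most $w$, the gate has the form required in the switching lemma. After the next restriction it has such a tree itself, except with probability $2^{-w}$.

Call a face *good* if every function $1\{t>u\}$ has a decision tree of depth at most $w$ on it. Going up one layer at a time, we find that the random face is good except with probability $M^{c_1}2^{-w}$. This remains true if some coordinates are fixed in advance and the restriction is applied to the others.

*Step 2: on a good face $t$ varies by at most $w+1$.* Let $\omega^*$ maximize $t$ on the face. Choose a threshold with $t(\omega^*)-1\le u<t(\omega^*)$. The decision tree for $1\{t>u\}$ reads at most $w$ coordinates of $\omega^*$. Any $\omega$ in the face can be made to agree with $\omega^*$ on those coordinates by moving along at most $w$ edges, and it then has $t>u$. Hence $t(\omega)>u-w\ge t(\omega^*)-w-1$.

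*Step 3: a short chain of good faces joins $\mathbf 0$ to $\mathbf 1$.* Let $Z_1,\dots,Z_N$ be independent and uniform on $[0,1]$, and put $\omega_i(p)=1\{Z_i\le p\}$. Define

$$p_j=\frac12\Big(\frac{1-\rho}{1+\rho}\Big)^j,\qquad j=0,\dots,J,$$

where $J$ is the first index with $p_J\le1/(8N)$. Then $J\le Cw^q\log M$.

For $j<J$, consider the face on which coordinate $i$ is 1 if $Z_i\le p_{j+1}$, is 0 if $Z_i>p_j$, and is free otherwise. It contains both $\omega(p_j)$ and $\omega(p_{j+1})$.

Condition on the set $\{i:Z_i>p_j+p_{j+1}\}$, whose coordinates are fixed at 0. The remaining coordinates are independent. Each equals 0 or 1 with the same probability $p_{j+1}/(p_j+p_{j+1})$, and is free with probability

$$\frac{p_j-p_{j+1}}{p_j+p_{j+1}}=\rho.$$

So Step 1 applies to this face. With 0 and 1 exchanged, it also applies to the face between $\omega(1-p_j)$ and $\omega(1-p_{j+1})$.

Choose $c_2$ so large that $2JM^{c_1}2^{-w}\le1/2$ for all $M\ge2$. This is possible because $w^{q+1}2^{-w/2}$ is bounded. The events $\omega(p_J)\ne\mathbf 0$ and $\omega(1-p_J)\ne\mathbf 1$ each have probability at most $1/8$.

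With positive probability, then, all $2J$ faces are good and the chain runs from $\mathbf 0$ to $\mathbf 1$. By Step 2,

$$|t(\mathbf 1)-t(\mathbf 0)|\le2J(w+1)\le C(\log M)^{q+2}.\qquad∎$$

**Proof of Lemma 4.1**

Halve the list of cells repeatedly, to obtain a binary tree of intervals of depth $J$. For a node $I$ put $x_I=\sqrt{U(I)}$ and $y_I=\sqrt{V(I)}$. If $I$ has children $I',I''$, choose unit vectors $\alpha_I,\beta_I$ with nonnegative entries such that

$$(x_{I'},x_{I''})=x_I\alpha_I,\qquad(y_{I'},y_{I''})=y_I\beta_I .$$

There is one bit $\omega_I$ for each internal node. Put $z=1$ at the root. Recursively, let $(z_{I'},z_{I''})$ be $z_I\alpha_I$ if $\omega_I=0$ and $z_I\beta_I$ if $\omega_I=1$. Let $U_\omega$ be the histogram with $U_\omega(I)=z_I^2$.

On a cell, the density and the distribution function of $U_\omega$ depend only on the $J$ bits of the cell's ancestors. So we have a cube of the stated size, with corners $U$ and $V$.

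A step from parent to child that uses $\alpha_I$ does not increase $|z-x|$. A step that uses $\beta_I$ does not increase $|z-y|$, and so increases $|z-x|$ by at most $2\varepsilon$. Hence

$$|z_I-x_I|\le2i\varepsilon\qquad\text{at depth } i. \tag{8.1}$$

Changing the bit $\omega_I$ changes only the division of mass between $I'$ and $I''$. That edge therefore has length $z_I|\alpha_I-\beta_I|$. Now $|\alpha_I-\beta_I|\le\sqrt2$, and

$$x_I|\alpha_I-\beta_I|\le|x_I\alpha_I-y_I\beta_I|+|x_I-y_I|\le3\varepsilon .$$

By (8.1) with $i\le J-1$, the length is at most $3J\varepsilon$.

Finally, the part of any interval that lies in the base interval is a disjoint union of at most $2J$ nodes and two pieces of cells. On each of these, the square roots of the masses under $U_\omega$ and $U$ differ by at most $2J\varepsilon$. The Euclidean triangle inequality gives

$$D(U_\omega,U)\le2J\varepsilon\sqrt{2J+2}\le4J^{3/2}\varepsilon.\qquad∎$$

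**Proof of Theorem 4.2**

Move $F$ and $G$ by at most $\varepsilon$ in $H$, so that both densities are continuous and positive on a common compact interval and zero outside. This costs at most $2B\varepsilon^r$ and leaves $D(F,G)\le3\varepsilon$.

Cut the interval into $2^j$ cells of equal mass under $(F+G)/2$. Let $F^j$ and $G^j$ be the histograms obtained by averaging $f$ and $g$ over these cells. The mesh tends to zero, so $H(F^j,F)\to0$ and $T(F^j)\to T(F)$.

Join $F^j$ to $F^{j+1}$ by a cube with one bit for each cell of level $j$. The bit selects one of the two densities on that cell. Both choices give the cell the same mass, so the distribution function on the cell depends on that bit alone. The cube has size $2^{j+2}$. Each cell has $F$-mass at most $2^{1-j}$, so the edges have length at most $2^{1-j/2}$. By Theorem 3.2,

$$|T(F^j)-T(F^{j+1})|\le CB\,j^{q+2}2^{-jr/2}.$$

Take $J=\lceil2\log_2(1/\varepsilon)\rceil$ and sum over $j\ge J$. This gives $|T(F)-T(F^J)|\le CB\lambda^{q+2}\varepsilon^r$, and the same bound holds for $G$. Lemma 4.1 and Theorem 3.2 give

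$$|T(F^J)-T(G^J)|\le CB\,J^{q+2}(J\varepsilon)^r.\qquad∎$$

**Proof of Lemma 4.3**

We work to the right of $m$. The left side is its mirror image. Let $u,v$ be the densities of $U,V$, and let $\hat U,\hat V$ be the concave majorants, with densities $\hat u,\hat v$. A majorant touches the original function at both ends of its range, and wherever its slope drops.

Fix $c>0$, and call a cell *positive* if $\hat u>c\hat v$ on it. Let $I=[x,y)$ be a union of cells whose first and last cells are positive. Suppose that the cells adjacent to $I$ within the range, if there are any, are not positive.

Unless $x$ is the left end of the range, $\hat u-c\hat v$ jumps up at $x$. Since $\hat u$ cannot increase, $\hat v$ must drop there. In either case $\hat V(x)=V(x)$. Likewise $\hat U(y)=U(y)$. Since $\hat U\ge U$ and $\hat V\ge V$,

$$\hat U(I)-c\hat V(I)\le U(I)-cV(I). \tag{8.2}$$

Sum (8.2) over the maximal runs of positive cells. This gives $\int(\hat u-c\hat v)_+\le\int(u-cv)_+$. Mass is preserved, so $\int\min(\hat u,c\hat v)\ge\int\min(u,cv)$. The identity

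$$\sqrt{uv}=\tfrac14\int_0^\infty\min(u,cv)\,c^{-3/2}\,dc$$

now shows that the affinity does not decrease. This proves the first claim.

For the second, note that the maximum of $\hat U(I)-c\hat V(I)$ over intervals, if it is positive, is attained at an interval of the kind just described. By (8.2) it is at most the maximum of $U(I)-cV(I)$. Also

$$(\sqrt z+\delta)^2=\inf_{c>1}\Big\{cz+\frac{c\,\delta^2}{c-1}\Big\}.$$

So if $\sqrt{U(I)}\le\sqrt{V(I)}+\delta$ for all intervals to the right of $m$, the same holds for $\hat U$ and $\hat V$. The roles of $U$ and $V$ may be exchanged. Splitting a general interval at $m$ costs a factor $\sqrt2$. ∎

**Proof of Theorem 4.4**

Let $F\in\mathbf U_m$ and $G\in\mathbf U_{m'}$, with $m=m'=0$ if $\mathbf F=\mathbf D$. Write $\mathbf N=\mathbf N_{\lambda^2\varepsilon}(F)$ and $\beta=(\varepsilon/\eta)\,b(\eta;\mathbf N)$. Each set $\mathbf N\cap\mathbf U_\mu$ is convex, so Lemma 2.1 applies within it.

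*Step 1: histograms.* Define $R$ and $h$ by $A(R/2)^{-\gamma}=A(4h)^\gamma=\varepsilon^2$. By (4.1) and $D(F,G)\le\varepsilon$, both distributions give mass at most $8\varepsilon^2$ to $\{|x|>R/2\}$. Both give mass at most $4\varepsilon^2$ to every interval of length $4h$.

For small $\varepsilon$ both modes lie in $(-R,R)$. For instance, $m'\ge R$ would force $G[R/2,R]\ge\frac12G[-R/2,R/2]$, which is impossible.

Take the base interval $[-R,R)$, or $[0,R)$ if $\mathbf F=\mathbf D$. Partition it into $2^J$ cells of length at most $h$, with $m$ and $m'$ among the grid points. This can be done with $J\le C\lambda$ and with $J$ not depending on the modes.

Let $\tilde g$ be the cell average of $g$ on the base interval, and zero outside it. For $x>m'+h$ in the base interval,

$$|g(x)-\tilde g(x)|\le g(x-h)-g(x+h).$$

The right side integrates to at most $G[m',m'+2h]$. On $[m',m'+h]$, each of $g$ and $\tilde g$ has integral at most $G[m',m'+2h]$. The left of the mode is treated in the same way. Hence

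$$\|g-\tilde g\|_1\le3\,G[m'-2h,m'+2h]+8\varepsilon^2\le20\varepsilon^2. \tag{8.3}$$

Normalize $\tilde g$ to obtain a histogram $\bar G\in\mathbf F\cap\mathbf U_{m'}$. Since $H^2$ is at most the $L_1$ distance, $H(G,\bar G)\le6\varepsilon$. Construct $\bar F\in\mathbf F\cap\mathbf U_m$ likewise. By Lemma 2.1,

$$|T(F)-T(\bar F)|+|T(G)-T(\bar G)|\le C\beta .$$

*Step 2: a common mode.* Let $\mu$ be a grid point. Let $U,V\in\mathbf F\cap\mathbf U_\mu$ be histograms on this grid, both within $C\varepsilon$ of $F$ in $D$. We claim that

$$|T(U)-T(V)|\le C\lambda^{q'+3}\beta, \tag{8.4}$$

where $q'$ depends only on $\varphi$.

For any histogram $Y$ on the grid and $\mu\le x\le R$,

$$\Pi_\mu Y(x)=\sup\{tY(x_1)+(1-t)Y(x_2):\ x_1,x_2\in[\mu,R],\ t\in[0,1],\ tx_1+(1-t)x_2=x\}.$$

There is a similar infimum to the left of $\mu$, and $\Pi_\mu Y=Y$ outside the base interval. In $\varphi$, substitute these expressions for $F$, and their right derivative for $f$. Since $\Pi_\mu Y\in\mathbf F$, the result is a formula defining $T\circ\Pi_\mu$ on all histograms on the grid. It has some fixed number $q'$ of quantifiers. The point $\mu$ and the ends of the base interval enter only as parameters.

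Apply Theorem 3.2 to $T\circ\Pi_\mu$ and the cube $U_\omega$ of Lemma 4.1. The values at the two corners are $T(U)$ and $T(V)$.

By Lemma 4.3, every $\Pi_\mu U_\omega$ is within $C\lambda^{3/2}\varepsilon$ of $F$ in $D$. For small $\varepsilon$ it therefore lies in $\mathbf N\cap\mathbf U_\mu$. By the same lemma, the projected edges have length at most $C\lambda\varepsilon$. Lemma 2.1 then bounds the change in $T$ along each of them by $C\lambda\beta$. This proves (8.4).

*Step 3: different modes.* If $m=m'$, apply (8.4) to $\bar F$ and $\bar G$. Otherwise suppose $m<m'$; the other case is the mirror image. Put $W=\Pi_{m'}\bar F$, which lies in $\mathbf U_{m'}$. By Lemma 4.3,

$$D(W,\bar G)\le\sqrt2\,D(\bar F,\bar G)\le C\varepsilon.$$

We claim that $W\in\mathbf U_m$ as well. To the right of $m'$ we have $W=\bar F$. To the left of $m'$, $W$ is the convex minorant of $\bar F$. At a kink of the minorant, $\bar F$ must also have a strictly convex kink. Since $\bar F$ is concave on $[m,m']$, the slope of $W$ is constant on $(m,m')$.

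The minorant touches $\bar F$ at $m'$, so this slope is at least $\bar f(m'-)$, which is at least $\bar f(m'+)$. Thus the density of $W$ is nondecreasing up to $m$ and nonincreasing afterwards, as claimed.

Now apply (8.4) to the pair $(\bar F,W)$ with $\mu=m$, and to the pair $(W,\bar G)$ with $\mu=m'$. Together with Step 1 this proves the inequality, with $K=q'+4$ and $\varepsilon_0$ small enough.

*Step 4: the neighborhoods shrink.* Fix $\varepsilon$, and hence $J$, and let $G\in\mathbf N_\delta(F)$ with $\delta\le\varepsilon$. The masses of a cell under $F$ and $G$ differ by at most $2\delta$. By (8.3), $\|f-g\|_1\le40\varepsilon^2+2^{J+1}\delta$. Let $\delta\to0$ and then $\varepsilon\to0$. ∎

**Proof of Theorem 5.1**

Let $J$ be the least positive integer with $L2^{-J\sigma}\le\varepsilon$, so that $J\le C\lambda$. Let $f_J,g_J$ be the truncations to levels less than $J$. All discarded coefficients are at most $\varepsilon$ in absolute value, and

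$$\|f-f_J\|_\infty+\|g-g_J\|_\infty\le C\varepsilon.$$

Define $f^*$ as follows. At levels less than $J$, its coefficient is whichever of $\theta_\nu(f),\theta_\nu(g)$ is smaller in absolute value. At higher levels its coefficients are zero. We follow the route

$$f\ \to\ f_J\ \to\ f^*\ \to\ g_J\ \to\ g .$$

The first and last legs are line segments. Each middle leg is a cube with one bit for each wavelet of level less than $J$. The bit selects which of the two ends supplies that coefficient.

Consider any function on these segments, or on a segment joining the two ends of an edge. Its coefficients are within $\varepsilon$ of those of $f$. In absolute value they are all dominated by those of $f$, or all dominated by those of $g$. By (5.2), the function is at least $a/2$ when $\varepsilon_0$ is small. It integrates to 1. So by (B2) it belongs to $\mathbf B$, and hence to $\mathbf N_\varepsilon(F)$.

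Between densities bounded below by $a/2$, the distance $H$ is at most a constant times the $L_2$ distance. So the two segments and all edges have length at most $C\varepsilon$. By Lemma 2.1, $T$ changes along each of them by at most $C(\varepsilon/\eta)\,b(\eta;\mathbf N_\varepsilon(F))$.

It remains to check the size of the cubes. Partition $[0,1)^d$ into dyadic boxes of side $2^{-J}$, and its complement into a bounded number of boxes. By (W1), on each box $f_\omega$ is a polynomial depending on at most $CJ$ bits.

When $d=1$ the same holds for $F_\omega$. Indeed $\int\psi_\nu=0$, so $\int_0^x\psi_\nu$ vanishes unless the supporting interval of $\psi_\nu$ contains $0$ or $x$, modulo 1.

The cubes therefore have size $2^{CJ}$ and bounded degree. Theorem 3.2 completes the proof. ∎

**Proof of Theorem 5.2**

For the left inequality, use $\hat F_n$ with $\mathbf F=\mathbf H_a(L)$. By (2.2), (5.1) and (5.2), its sup-norm error is at most $C\tau_n\sqrt{\log n}$ with probability at least $1-1/n$. The class is convex, so the segment from $f$ to $\hat f_n$ can be cut into $C\sqrt{\log n}$ steps of sup norm at most $\tau_n$.

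For the right inequality, write $\beta=b(n^{-1/2};\mathbf H_{a/2}(L'))$. Let $F,G\in\mathbf H_a(L)$ satisfy $\|f-g\|_\infty\le\tau_n$. By (2.1), it is enough to show

$$|T(F)-T(G)|\le C(\log n)^{q+2}\beta .$$

Choose $h=2^{-J}$ with $\tau_n\le h^s\le2^s\tau_n$, so that $h^{s+d/2}\asymp n^{-1/2}$. For large $n$ the truncations $f_J,g_J$ lie in $\mathbf H(L)$. They are within $Cn^{-1/2}$ of $f,g$ in $D_\psi$. By (5.2), the $D_\psi$-neighborhoods of this radius in $\mathbf H(L)$ are contained in $\mathbf H_{a/2}(L)$. So by Theorem 5.1, replacing $f,g$ by $f_J,g_J$ changes $T$ by at most $C(\log n)^{q+2}\beta$.

By (W3),

$$v=g_J-f_J=\sum_lc_l\phi_l,\qquad|c_l|\le Ch^s,\qquad\sum_lc_l=0.$$

Let $S$ be the sum of the positive $c_l$. Partition $[0,S]$ into intervals $I_l$ of length $|c_l|$ twice, once using the positive coefficients and once using the negative ones. Also cut $[0,S]$ into consecutive pieces $P_1,\dots,P_N$ of length $h^s$, the last possibly shorter. Put

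$$v_i=\sum_l\mathrm{sign}(c_l)\,|I_l\cap P_i|\,\phi_l .$$

Then $\sum_iv_i=v$, each $v_i$ has integral zero, and $N\le Ch^{-d}$. Each $\phi_l$ occurs in at most $C$ of the $v_i$. Furthermore,

$$\|v_i\|_2^2\le\|v_i\|_\infty\|v_i\|_1\le2h^{2s+d}\le C/n .$$

For $\omega\in[0,1]^N$, the sum $\sum\omega_iv_i$ has sup norm at most $Ch^s$. It has no wavelet coefficients at levels $j\ge J$. At levels $j<J$ its coefficients are at most

$$C_1h^s2^{-jd/2}\le C_12^{-j(s+d/2)}.$$

Fix an integer $m\ge C_1/(L'-L)$, and for $e=0,\dots,m-1$ consider

$$f_J+\frac em\,v+\frac1m\sum_i\omega_iv_i .$$

The first two terms form a mixture of $f_J$ and $g_J$. Hence, for large $n$, all these functions lie in $\mathbf H_{a/2}(L')$.

With $\omega\in\{0,1\}^N$ they form $m$ cubes that lead from $f_J$ to $g_J$. On a dyadic box of side $h$ the density depends on a bounded number of bits. Nothing is required of the distribution function, since the formula does not mention it. So each cube has size at most $Ch^{-d}$ and edges of length at most $Cn^{-1/2}$.

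By Lemma 2.1 and Theorem 3.2, the change in $T$ across each cube is at most $C(\log n)^{q+2}\beta$. ∎
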